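# Sharp Limits on Population Neural Collapse in Bias-Free Three-Layer ReLU Networks on Gaussian XOR

Claude

*Autonomous unpublished manuscript*

## Abstract

How close to Neural Collapse (NC) can a network of a given size come? We study bias-free ReLU networks on $d$-dimensional Gaussian XOR, with noise variance $\tau^2$ per coordinate and label $\mathrm{sign}(x_1x_2)$. A recent three-layer construction has population NC1 of order $\tau^2$. We show that, for first-layer width $5\le m\le d$, the infimum of NC1 over all three-layer weights is
$$\frac{1+o(1)}{\tau^{-2}+m/(\pi-2)}\qquad\text{as }\tau^{-2}+m\to\infty .$$
The optimal construction spends all but a few neurons on coordinates that are independent of the label. For large $m$, a fourth layer strictly improves the coefficient $1/(\pi-2)$, but no depth raises it above $1$. The proof also gives the exact error of the best Gaussian $L^2$ approximation of $\|x\|^2$ by $m\le d$ ReLU neurons plus an affine function.

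## 1. Introduction

The first property of neural collapse, NC1, asks that the last-layer features of each class concentrate at one point [11]. For actual networks, most guarantees concern the training set. Hong and Ling [5] show that wide bias-free three-layer ReLU networks can collapse a finite sample, and Jacot et al. [7] obtain collapse by training wide networks with a linear head. Min et al. [9] prove that bias-free shallow networks trained on orthogonally separable data collapse in direction, while feature lengths may still vary. On fresh data, Hui et al. [6] observe that variability remains. This leaves the question of how much population variability an architecture forces.

Gaussian XOR was proposed as a test case in [1]. That paper proves that two-layer features aligned with the four signal directions have NC1 at least $2-o(1)$ at small noise. It then pools the aligned features in a third layer and obtains $\mathrm{NC1}=2(1-1/\pi)\tau^2+O(\tau^3)$. It gives no lower bound beyond two layers. We determine how far the construction can be improved.

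The obstruction is homogeneity. A bias-free feature scales with its input, so a feature that is nearly constant on a class is an accurate estimator of scale. The Cramér–Rao inequality [8] limits this accuracy. It also shows where to improve, since noise coordinates carry information about scale even though they carry none about the label. Fisher [3] computed that the mean absolute deviation of a Gaussian sample extracts the fraction $1/(\pi-2)\approx0.876$ of this information, and a sum of $m$ absolute values costs about $m$ neurons.

Our main task is to prove that no other arrangement of $m$ neurons does asymptotically better. The neurons may be correlated, their coefficients may be large and of both signs, and the signal coordinates supply them with offsets. The closest approximation result we know is that of Ghorbani et al. [4]. They treat quadratic targets under Gaussian inputs for random features, neural tangent features, and networks with quadratic activation. We need the optimum over all ReLU weights.

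**Contributions.** All results concern population NC1 of bias-free networks, optimized over the weights. We make no claim about which weights training finds. First, we prove a lower bound for every depth, and a stronger one for three layers, with no assumption on alignment, weight size, or noise level. Second, for the label $\mathrm{sign}(x_1x_2)$, we give three-layer constructions that are asymptotically optimal when $5\le m\le d$ and when the width is unrestricted. Third, for the same label, we show that four layers strictly beat three for large $m\le d$.

## 2. Model and NC1

**Gaussian XOR.** We use the model of [1]. For $d\ge2$ and $\tau=\sigma/\sqrt d>0$, let
$$z\sim\mathrm{Unif}\{\pm e_1\pm e_2\},\qquad x=z+\xi,\qquad \xi\sim\mathcal N(0,\tau^2I_d).$$
The observed label is $y=\mathrm{sign}(x_1x_2)$ and the clean label is $\tilde y=\mathrm{sign}(z_1z_2)$. We use $y$ unless stated otherwise.

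**Bias-free ReLU features.** With $\varphi(t)=\max\{t,0\}$, the feature map of an $L$-layer network is
$$h(x)=\varphi\big(W_{L-1}\cdots\varphi(W_1x)\big).$$
The first-layer width $m$ is the number of rows of $W_1$. All other widths are arbitrary. The *noise rank* $r$ is the rank of $W_1$ with its first two columns deleted, so $r\le\min\{m,d-2\}$.

**NC1.** Write $\mathbb E_c$, $\mathbb P_c$ and $\mathrm{Var}_c$ for conditioning on the class $c\in\{+,-\}$. The classes are balanced, so
$$\mathrm{NC1}(h)=\frac{\mathrm{Tr}(\Sigma_W)}{\mathrm{Tr}(\Sigma_B)}=\frac{\frac12\sum_i(\mathrm{Var}_+h_i+\mathrm{Var}_-h_i)}{\frac14\sum_i(\mathbb E_+h_i-\mathbb E_-h_i)^2}.$$
We set $\mathrm{NC1}(h)=\infty$ if the denominator vanishes. Let $\mathrm{NC1}^*_L(m)$ be the infimum over $L$-layer feature maps of first-layer width $m$. Throughout,
$$\alpha=\frac1{\pi-2}=0.8759\ldots$$

## 3. NC1 Lower Bounds

We state the bounds for $1/\mathrm{NC1}$, in which the contributions of signal and noise add. The first is an application of the Cramér–Rao argument for a scale parameter.

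**Theorem 1 (Lower bound at every depth)** *For every $\tau>0$, $d\ge2$ and $L\ge2$, and for either label, every bias-free feature map satisfies*
$$\frac1{\mathrm{NC1}(h)}\le\tau^{-2}+2+r\le\tau^{-2}+\min\{m+2,d\}.$$

The proof is in Appendix A. A first layer exactly aligned with the signal directions has $r=0$. It therefore forces $\mathrm{NC1}\ge\tau^2/(1+2\tau^2)$, whatever bias-free layers follow it.

Our main theorem lowers the coefficient of $m$ for three layers.

**Theorem 2 (Three-layer lower bound)** *For every $\tau>0$, $d\ge2$ and $m\ge1$, and for either label, every bias-free three-layer feature map satisfies*
$$\frac1{\mathrm{NC1}(h)}\le\tau^{-2}+\frac m{\pi-2}+40\sqrt m .$$

The constant comes from an exact Gaussian inequality. A *shallow network with $m$ neurons* is a function
$$F(g)=\ell(g)+\sum_{j=1}^m\lambda_j\varphi(v_j^\top g-b_j),\tag{1}$$
where $\ell$ is affine and $\lambda_j,v_j,b_j$ are arbitrary. The offsets $b_j$ are needed because they appear once we condition on $x_1$ and $x_2$.

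**Theorem 3 (Best shallow approximation of the squared norm)** *Let $g\sim\mathcal N(0,I_k)$. Every shallow network with $m$ neurons satisfies*
$$\mathrm{Cov}\big(F(g),\|g\|^2\big)^2\le\frac{2m}{\pi-2}\,\mathrm{Var}\,F(g).$$
*For $m\le k$, equality holds for $F(g)=\sum_{j\le m}|g_j|$, and*
$$\min_F\ \mathbb E\big(\|g\|^2-F(g)\big)^2=2\Big(k-\frac m{\pi-2}\Big).$$

Theorem 3 is proved in Appendix B and Theorem 2 in Appendix C. When all $\lambda_j$ are nonnegative, positivity of the Mehler kernel prevents cancellation between neurons. For general signs, we split the space into three orthogonal parts. The network is concave on the first and convex on the second, and the dimension of the third is at most the number of negative coefficients. The same splitting controls the outer ReLU of a three-layer feature, which could otherwise hide large negative values of $F$.

## 4. Three- and Four-Layer Constructions

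The constructions add an estimate of scale from the signal coordinates to an independent estimate from the noise coordinates. The last ReLU switches this sum off on one class.

**Proposition 4 (Three-layer feature maps)** *Let $\tau>0$. For $5\le m\le d+3$,*
$$\frac1{\mathrm{NC1}^*_3(m)}\ge\tau^{-2}+\frac{m-5}{\pi-2}.$$
*For $d\ge3$ and every $m\ge6$,*
$$\frac1{\mathrm{NC1}^*_3(m)}\ge\tau^{-2}+\Big(\frac1{d-5/2}+\frac{\pi-2}{m-5}\Big)^{-1}.$$

Combining the first bound with Theorem 2, and the second with Theorem 1, gives the optimal values.

**Corollary 5 (Optimal NC1)** *Uniformly over $5\le m\le d$ and $\tau>0$, as $\tau^{-2}+m\to\infty$,*
$$\mathrm{NC1}_3^*(m)=\frac{1+O\big((\tau^{-2}+m)^{-1/2}\big)}{\tau^{-2}+m/(\pi-2)}.$$
*Without a width restriction, for all $d\ge3$ and $\tau>0$,*
$$\frac1{\tau^{-2}+d}\le\inf_{L,m}\mathrm{NC1}^*_L(m)\le\inf_m\mathrm{NC1}^*_3(m)\le\frac1{\tau^{-2}+d-5/2}.$$

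For fixed $\sigma$ and large $d$, the rate $\sigma^2/d$ of [1] is therefore optimal at every depth. The best constant is $1/(1+\sigma^2)$, in place of $2(1-1/\pi)\approx1.36$. If instead $\tau\le1$ and $\min\{m,d\}\tau^2\to\infty$, that rate is beaten by an unbounded factor. In particular, for the observed label, three layers can collapse at any fixed $\tau$ as $m$ and $d$ grow. An exactly aligned first layer rules this out.

**Remark 6** For small $\tau$, the upper bounds on NC1 in Proposition 4 also hold for the clean label, up to an additive $O(e^{-1/(4\tau^2)})$; see Appendix D. The absence of biases is essential to the lower bounds: the feature $\varphi\big(1-t(|x_1|+|x_2|-|x_1+x_2|)\big)$ has NC1 tending to $0$ as $t\to\infty$.

A further layer can apply a nonlinear function to each first-layer output, and this recovers more information.

**Proposition 7 (Four layers beat three)** *As $m\to\infty$, uniformly over $d\ge m$ and $\tau>0$,*
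$$\frac1{\mathrm{NC1}^*_4(m)}\ge\tau^{-2}+\Big(\frac{1+\alpha}2-o(1)\Big)m .$$
*Hence $\mathrm{NC1}_4^*(m)<\mathrm{NC1}_3^*(m)$ whenever $m\le d$ and $m$ exceeds an absolute constant.*

Both propositions are proved in Appendix D. For $L\ge4$ and $m\le d$, the best coefficient of $m$ thus lies between $(1+\alpha)/2\approx0.938$ and $1$. We do not determine it, nor the exact three-layer constant when $m/d$ tends to a finite limit above $1$.

## 5. Numerical Values

We run no experiments, but the bounds are explicit. The table evaluates Theorem 1 and Proposition 4, with rounding in the safe direction.

| Parameters | Exactly aligned first layer | Any weights, any depth | Three-layer construction |
|---|---|---|---|
| $d=m=64,\ \sigma=0.2$ | $\ge6.24\times10^{-4}$ | $\ge6.00\times10^{-4}$ | $\le6.06\times10^{-4}$ |
| $d=m=10^4,\ \sigma=20$ | $\ge3.70\times10^{-2}$ | $\ge9.97\times10^{-5}$ | $\le1.14\times10^{-4}$ |

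The first row is the example of [1, Remark 5], where the construction of that paper has leading term $8.5\times10^{-4}$. In the second row $\tau=0.2$, and using the noise coordinates gains a factor above $300$.

## Appendix A. Proof of Theorem 1

For a standard Gaussian vector $g$ in a space of dimension $k$, write $Q(g)=\|g\|^2-k$. It has mean $0$ and variance $2k$. We write $Z$ for a standard normal variable, with density $\gamma$ and distribution function $\Phi$.

Let $x'=(x_1,x_2)$ and $z'=(z_1,z_2)$. Let $E\subset\mathbb R^{d-2}$ be the row space of $W_1$ with its first two columns deleted, and let $\tau g$ be the projection of $(x_3,\dots,x_d)$ onto $E$. Then $g$ is standard Gaussian in dimension $r$. It is independent of $(x',z)$, and hence of both labels. Each coordinate of $h$ is a nonnegative, Lipschitz, positively homogeneous function of $(x',\tau g)$.

**Lemma 8 (Reduction to one neuron)** *Suppose that $(\mathbb E_cu)^2\le2I\,\mathrm{Var}_cu$ for every coordinate $u$ of $h$ and both classes $c$. Then $1/\mathrm{NC1}(h)\le I$.*

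**Proof** Both class means are nonnegative, so
$$(\mathbb E_+u-\mathbb E_-u)^2\le(\mathbb E_+u)^2+(\mathbb E_-u)^2\le2I(\mathrm{Var}_+u+\mathrm{Var}_-u).$$
Sum over the coordinates. ■

**Lemma 9 (Scale identity)** *Let $s=x'^\top(x'-z')/\tau^2-2$. For either label, each class $c$ and each coordinate $u$ of $h$,*
$$\mathbb E_cs=0,\qquad\mathbb E_cs^2=2(\tau^{-2}+2),\qquad\mathbb E_cu=\mathbb E_c\big[u\,(s+Q(g))\big].$$

**Proof** Given $z$, the vector $X=(x',\tau g)$ is Gaussian with mean $(z',0)$ and covariance $\tau^2I_{r+2}$. The derivative at $t=1$ of the log-density of $tX$, evaluated at $X$, is $s+Q(g)$. Let $\psi$ be positively homogeneous of degree $a$ and of at most linear growth. Differentiating $\mathbb E[\psi(tX)\mid z]=t^a\,\mathbb E[\psi(X)\mid z]$ gives
$$\mathbb E[\psi(X)(s+Q(g))\mid z]=a\,\mathbb E[\psi(X)\mid z].$$
Given $z$, the indicator of class $c$ is homogeneous of degree $0$ for either label. Taking $\psi$ to be this indicator proves the first identity, since $\mathbb E_cQ(g)=0$. Taking its product with $u$ proves the third.

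For the second, write $x'=z'+\tau\zeta$ with $\zeta\sim\mathcal N(0,I_2)$. Then $s=z'^\top\zeta/\tau+\|\zeta\|^2-2$, so $\mathbb Es^2=2\tau^{-2}+4$. Negating $(x_1,z_1)$ preserves the joint law and $s$, and flips both labels. Hence $\mathbb E_cs^2=\mathbb Es^2$. ■

**Proof [Proof of Theorem 1]** Under $\mathbb P_c$, the variable $s+Q(g)$ is centered with variance $2(\tau^{-2}+2+r)$. Lemma 9 and Cauchy–Schwarz give $(\mathbb E_cu)^2\le2(\tau^{-2}+2+r)\mathrm{Var}_cu$. Apply Lemma 8. ■

## Appendix B. Proof of Theorem 3

The proof has two parts. We first treat nonnegative coefficients, with a bound that improves when the neurons outnumber the dimensions. This improvement then pays for the negative coefficients.

**Lemma 10 (Convex networks)** *Let $F$ be a shallow network on $\mathbb R^k$ with at most $n$ neurons and all $\lambda_j\ge0$. Then*
$$(\mathbb E[FQ])^2\le2\big[(2\alpha-1)n+(1-\alpha)k\big]\,\mathrm{Var}\,F.$$

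**Proof** Assume $k\ge1$. Absorb neurons with $v_j=0$ into $\ell$, and rescale the others so that $\|v_j\|=1$. Set $a_j=\lambda_j\gamma(b_j)\ge0$ and $\rho_{ij}=v_i^\top v_j$. For the probabilists' Hermite polynomials $H_l$, two integrations by parts give
$$\mathbb E[\varphi(Z-b)H_{l+2}(Z)]=\gamma(b)H_l(b),\qquad l\ge0.$$
The case $l=0$ shows that $\mathbb E[FQ]=\sum_ja_j$. Keeping only the Hermite components of $F$ of degree at least two gives
$$\mathrm{Var}\,F\ge\sum_{i,j}a_ia_j\sum_{l\ge0}\frac{H_l(b_i)H_l(b_j)}{(l+2)!}\rho_{ij}^{\,l+2}.$$
The series converges absolutely, by Cauchy–Schwarz and Parseval. Mehler's formula states that, for $|\rho|<1$,
$$M_\rho(b,b'):=\sum_{l\ge0}\frac{H_l(b)H_l(b')}{l!}\rho^l=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho bb'-\rho^2(b^2+b'^2)}{2(1-\rho^2)}\Big).$$
Since $\int_0^1(1-t)t^l\,dt=1/((l+1)(l+2))$, we obtain
$$2\,\mathrm{Var}\,F\ge\sum_{i,j}a_ia_j\rho_{ij}^2K_{ij},\qquad K_{ij}=2\int_0^1(1-t)M_{t\rho_{ij}}(b_i,b_j)\,dt>0.\tag{2}$$

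Let $S=\{j:|b_j|\le1\}$. We need three estimates on $K$.

First, $M_t(b,b)=(1-t^2)^{-1/2}e^{b^2t/(1+t)}$, so for every $j$,
$$K_{jj}\ge2\int_0^1\frac{1-t}{\sqrt{1-t^2}}\,dt=\pi-2=\frac1\alpha .$$

Second, for $j\notin S$, the inequality $e^x\ge1+x$ gives
$$K_{jj}\ge\pi-2+2\int_0^1\frac{t(1-t)}{1+t}\,dt=\pi+1-4\log2>1.36>\frac1{2\alpha-1},$$
because $1/(2\alpha-1)=(\pi-2)/(4-\pi)<1.33$.

Third, for $i,j\in S$ and $|\rho|\le t$, the exponent in $M_\rho(b_i,b_j)$ is at least $-|\rho|/(1-|\rho|)\ge-t/(1-t)$. Thus $(1-t)M_\rho(b_i,b_j)\ge1-2t$, and
$$K_{ij}\ge2\int_0^{1/2}(1-2t)\,dt=\frac12 .$$

Put $\beta=(1-\alpha)/\alpha^2=(\pi-3)(\pi-2)<1/2$, and note that $1/\alpha-\beta=(2\alpha-1)/\alpha^2$. The $k\times k$ matrix $\sum_{j\in S}a_jv_jv_j^\top$ has trace $T=\sum_{j\in S}a_j$. Its squared Frobenius norm, $\sum_{i,j\in S}a_ia_j\rho_{ij}^2$, is therefore at least $T^2/k$. Every term in (2) is nonnegative, so the three estimates yield
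$$2\,\mathrm{Var}\,F\ge\frac{1-\alpha}{\alpha^2}\,\frac{T^2}k+\frac{2\alpha-1}{\alpha^2}\sum_{j\in S}a_j^2+\frac1{2\alpha-1}\sum_{j\notin S}a_j^2 .\tag{3}$$
Finally, write
$$\sum_ja_j=\frac{1-\alpha}\alpha\,T+\frac{2\alpha-1}\alpha\sum_{j\in S}a_j+\sum_{j\notin S}a_j .$$
By Cauchy–Schwarz, its square is at most $(1-\alpha)k+(2\alpha-1)n$ times the right side of (3). ■

**Lemma 11 (Orthogonal splitting)** *Let $F$ be as in (1), and let $E=\mathrm{span}\{v_1,\dots,v_m\}$. Let $n$ be the number of indices with $\lambda_j\ge0$. There is an orthogonal decomposition $E=E_0\oplus E_1\oplus E_2$, independent of $\ell$ and the offsets, with dimensions $k_0,k_1,k_2$, such that:*

1. *$F$ is concave on every translate of $E_0$.*
2. *On every translate of $E_1$, $F$ is a shallow network with at most $n$ neurons and nonnegative coefficients.*
3. *The number $I_1=(2\alpha-1)n+(1-\alpha)k_1$ satisfies $I_1+k_2\le\alpha m$.*

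**Proof** Let $P=\mathrm{span}\{v_j:\lambda_j\ge0\}$, and let $E_0$ be its orthogonal complement in $E$. Let $E_2$ be the orthogonal projection onto $P$ of $\mathrm{span}\{v_j:\lambda_j<0\}$, and let $E_1$ be the orthogonal complement of $E_2$ in $P$.

Neurons with $\lambda_j\ge0$ are constant along $E_0$, and neurons with $\lambda_j<0$ are constant along $E_1$. This proves the first two claims. Also $k_1+k_2\le n$ and $k_2\le m-n$, so
$$I_1+k_2=(2\alpha-1)n+(1-\alpha)(k_1+k_2)+\alpha k_2\le\alpha n+\alpha(m-n)=\alpha m.\qquad■$$

In this proof and in Appendix C, $g^{(i)}$ denotes the projection of $g$ onto $E_i$, and $Q_i=Q(g^{(i)})$.

**Proof [Proof of Theorem 3]** The function $F$ is affine along $E^\perp$, so $\mathbb E[FQ]=\sum_{i=0}^2\mathbb E[FQ_i]$. Along $E_0$ only neurons with negative coefficients vary. The identity $\mathbb E[\varphi(Z-b)(Z^2-1)]=\gamma(b)>0$, applied conditionally, therefore gives $\mathbb E[FQ_0]\le0$.

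Let $\mathcal F$ be generated by $g-g^{(1)}$. Put $V_1=\mathbb E\,\mathrm{Var}(F\mid\mathcal F)$ and $V_2=\mathrm{Var}\,\mathbb E[F\mid\mathcal F]$, so that $V_1+V_2=\mathrm{Var}\,F$. Lemma 10, applied conditionally, gives $\mathbb E[FQ_1]\le\sqrt{2I_1V_1}$. Since $Q_2$ is $\mathcal F$-measurable, $\mathbb E[FQ_2]\le\sqrt{2k_2V_2}$. Hence
$$\mathbb E[FQ]\le\sqrt{2(I_1+k_2)(V_1+V_2)}\le\sqrt{2\alpha m\,\mathrm{Var}\,F}.$$
Applying this also to $-F$ proves the inequality. It follows that
$$\mathbb E(\|g\|^2-F)^2\ge2k-2\sqrt{2\alpha m\,\mathrm{Var}\,F}+\mathrm{Var}\,F\ge2(k-\alpha m).$$

For $m\le k$, the function $\sum_{j\le m}|g_j|$ has the form (1), since $|t|=2\varphi(t)-t$. Its covariance with $\|g\|^2$ is $m\sqrt{2/\pi}$ and its variance is $m(1-2/\pi)$, which gives equality. Regressing $\|g\|^2$ on it and a constant attains the stated minimum. ■

## Appendix C. Proof of Theorem 2

We must replace $F$ by $\varphi(F)$ in Theorem 3, without any bound on the weights. We use Ehrhard's inequality [2]: for nonempty convex sets $A,B\subset\mathbb R^k$ and $0<t<1$,
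$$\Phi^{-1}\big(\mathbb P(g\in tA+(1-t)B)\big)\ge t\,\Phi^{-1}\big(\mathbb P(g\in A)\big)+(1-t)\,\Phi^{-1}\big(\mathbb P(g\in B)\big),$$
whenever the right side is defined. Its use for the lower tail of a convex function follows Paouris and Valettas [10].

**Lemma 12 (Rectifying a convex or concave function)** *Let $F:\mathbb R^k\to\mathbb R$ be Lipschitz, $u=\varphi(F)$, and $\delta=\mathbb P(F(g)\le0)$.*

*(a) If $F$ is convex and $\delta\le1/2$, then $\mathbb E(u-F)^2\le3\delta\,\mathrm{Var}\,u$.*

*(b) If $F$ is concave, then $\mathbb E[uQ]\le\sqrt{(1+4k\delta)\,\mathrm{Var}\,u}$.*

**Proof** (a) Assume $\delta>0$, since otherwise $u=F$ almost surely. Define $\psi(t)=\inf\{a:\mathbb P(F\le a)\ge\Phi(t)\}$. Then $\psi(Z)$ has the law of $F(g)$. The function $\psi$ is nondecreasing, and it is convex by Ehrhard's inequality applied to the sublevel sets of $F$.

Put $t_0=\Phi^{-1}(\delta)\le0$. Then $\{\psi\le0\}=(-\infty,t_0]$ and $\psi(t_0)=0$. Let $a\ge0$ be the right derivative of $\psi$ at $t_0$. Convexity gives $\psi(t)\ge a(t-t_0)$, so
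$$\mathbb E(u-F)^2\le a^2\,\mathbb E\,\varphi(t_0-Z)^2\le a^2\delta .$$
For the last step, given $Z<t_0$, the variable $t_0-Z$ has density proportional to $e^{t_0t-t^2/2}$ on $t>0$. It is thus stochastically dominated by $|Z|$.

Both $a\varphi(t)$ and $\varphi(\psi(t))-a\varphi(t)$ are nondecreasing in $t$, so their values at $Z$ have nonnegative covariance. Therefore
$$\mathrm{Var}\,u\ge a^2\,\mathrm{Var}\,\varphi(Z)=a^2\Big(\frac12-\frac1{2\pi}\Big)\ge\frac{a^2}3 .$$

(b) If $\delta\ge1/2$, use Cauchy–Schwarz and $2k\le4k\delta$. Suppose $\delta<1/2$. Since $F(g)+F(-g)\le2F(0)$, we have $\mathbb P(F>F(0))\le1/2$. Hence $F(0)>0$, and $F(0)$ is at least the smallest median $\nu$ of $u$.

Concavity also gives $g^\top\nabla F(g)\le F(g)-F(0)$ almost everywhere. By Gaussian integration by parts,
$$\mathbb E[uQ]=\mathbb E[g^\top\nabla u]\le\mathbb E\big[\mathbf 1_{\{F>0\}}(F-F(0))\big]\le\mathbb E|u-\nu|\le\sqrt{\mathrm{Var}\,u}.\qquad■$$

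**Lemma 13 (Rectified shallow networks)** *Let $F$ be a shallow network with $m$ neurons whose weight vectors span its domain. With $u=\varphi(F)$ and $\delta=\mathbb P(F\le0)$,*
$$\mathbb E[uQ]\le\sqrt{2\big(\alpha m+30m\sqrt\delta+7\sqrt m\big)\,\mathrm{Var}\,u}.$$

**Proof** Use the splitting of Lemma 11, and note that $k_0,k_1,I_1\le m$. Let $\mathcal F$ be generated by $(g^{(0)},g^{(2)})$. Put $\delta_1=\mathbb P(F\le0\mid\mathcal F)$ and $v=\mathrm{Var}(u\mid\mathcal F)$.

Suppose $\delta_1\le1/2$. By Lemma 12(a), the conditional $L^2$ norm of $u-F$ is at most $\sqrt{3\delta_1v}$. Apply Lemma 10 to $F$ and Cauchy–Schwarz to $u-F$:
$$\mathbb E[uQ_1\mid\mathcal F]\le\sqrt{2I_1v}\,\big(1+\sqrt{3\delta_1}\big)+\sqrt{6k_1\delta_1v}\le\sqrt{2v}\,\big(\sqrt{I_1}+2\sqrt{3m\delta_1}\big).$$
Expanding the square gives
$$\mathbb E[uQ_1\mid\mathcal F]\le\sqrt{2\big(I_1+16m\sqrt{\delta_1}\big)v}.$$
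This also holds when $\delta_1>1/2$, by Cauchy–Schwarz alone. Since $\mathbb E\sqrt{\delta_1}\le\sqrt\delta$, averaging yields
$$\mathbb E[uQ_1]\le\sqrt{2\big(I_1+16m\sqrt\delta\big)\,\mathbb Ev}.$$
As before, $\mathbb E[uQ_2]\le\sqrt{2k_2\,\mathrm{Var}\,\mathbb E[u\mid\mathcal F]}$. The two variances add up to $\mathrm{Var}\,u$, and $I_1+k_2\le\alpha m$. Thus
$$\mathbb E[u(Q_1+Q_2)]\le X\sqrt{\mathrm{Var}\,u},\qquad X=\sqrt{2\big(\alpha m+16m\sqrt\delta\big)}.$$

Next apply Lemma 12(b) conditionally on $(g^{(1)},g^{(2)})$, and average using Cauchy–Schwarz:
$$\mathbb E[uQ_0]\le Y\sqrt{\mathrm{Var}\,u},\qquad Y=\sqrt{1+4m\delta}.$$
Finally, $X\le6\sqrt m$ and $Y\le1+2\sqrt{m\delta}$, so
$$\tfrac12(X+Y)^2\le\big(\alpha m+16m\sqrt\delta\big)+\big(6\sqrt m+12m\sqrt\delta\big)+\big(\tfrac12+2m\sqrt\delta\big).\qquad■$$

**Proof [Proof of Theorem 2]** Fix a class $c$ and a coordinate $u=\varphi(F)$ of $h$. Here $F=\sum_{j\le m}\lambda_j\varphi(w_j^\top x)$, where the $w_j$ are the rows of $W_1$. By Lemma 8, it suffices to prove
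$$(\mathbb E_cu)^2\le2\big(\tau^{-2}+\alpha m+40\sqrt m\big)\mathrm{Var}_cu .\tag{4}$$
This is immediate if $(\mathbb E_cu)^2\le m\,\mathrm{Var}_cu$, because $2\alpha>1$. Otherwise, Chebyshev's inequality gives $\mathbb P_c(F\le0)=\mathbb P_c(u=0)\le1/m$.

Use the notation of Appendix A, and let $\mathcal G$ be generated by $(x',z)$. Both labels and $s$ are $\mathcal G$-measurable. Given $\mathcal G$, the function $F$ is a shallow network in $g$ with $m$ neurons whose weight vectors span $E$. Put
$$\delta=\mathbb P(F\le0\mid\mathcal G),\qquad V_s=\mathrm{Var}_c\,\mathbb E[u\mid\mathcal G],\qquad V_g=\mathbb E_c\,\mathrm{Var}(u\mid\mathcal G).$$
Then $V_s+V_g=\mathrm{Var}_cu$ and $\mathbb E_c\sqrt\delta\le m^{-1/2}$. Lemmas 9 and 13, with Cauchy–Schwarz, give
$$0\le\mathbb E_cu=\mathbb E_c[us]+\mathbb E_c[uQ(g)]\le\sqrt{2(\tau^{-2}+2)V_s}+\sqrt{2(\alpha m+37\sqrt m)V_g}.$$
A last application of Cauchy–Schwarz proves (4). ■

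## Appendix D. Three- and Four-Layer Constructions

For a random variable $T$, write $J(T)=(\mathbb ET)^2/\mathrm{Var}\,T$. Set
$$A=|x_1|+|x_2|,\qquad D=|x_1|+|x_2|-|x_1+x_2|.$$
Then $D=0$ on the class $y=+1$, and $D>0$ on the class $y=-1$.

**Lemma 14 (Combining two scale estimates)** *Let $R\ge0$ be a function of $(x_3,\dots,x_d)$ with finite positive variance, and let*
$$T=\frac{\mathbb EA}{\mathrm{Var}\,A}\,A+\frac{\mathbb ER}{\mathrm{Var}\,R}\,R,\qquad u_t=\varphi(T-tD).$$
*Then $\lim_{t\to\infty}1/\mathrm{NC1}(u_t)\ge\tau^{-2}+J(R)/2$. If the term in $R$ is omitted, the limit is at least $\tau^{-2}$.*

**Proof** By dominated convergence, $u_t\to T\mathbf 1_{\{y=1\}}$ in $L^2$. The coordinates of $x$ are independent and symmetric, so $A$, $R$ and $y$ are independent. Hence $1/\mathrm{NC1}(u_t)\to J(T)/2$. The choice of coefficients gives $\mathbb ET=\mathrm{Var}\,T=J(A)+J(R)$, so $J(T)=J(A)+J(R)$.

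Each of $|x_1|,|x_2|$ has the law of $|1+\tau Z|$, with mean at least $1$ and variance at most $\tau^2$. Thus $J(A)\ge2\tau^{-2}$. ■

**Proof [Proof of Proposition 4]** Let $n=m-5$ and $x''=(x_3,\dots,x_d)$. Take $R=\sum_{j\le n}|\theta_j^\top x''|$ for unit vectors $\theta_j$, omitting $R$ if $n=0$. Then $T-tD$ is a linear combination of $n+3$ absolute values. Since $|a|=2\varphi(a)-a$, it needs $n+3$ first-layer neurons, and two more for the total linear part. So $u_t$ is a three-layer feature map of first-layer width $m$.

If $n\le d-2$, choose the $\theta_j$ orthonormal. Then $J(R)=nJ(|Z|)=2n/(\pi-2)$, and Lemma 14 proves the first bound.

For the second bound, let $k=d-2$ and draw the $\theta_j$ independently and uniformly from the unit sphere. The mean of $R$ does not depend on them, and the average of $|\theta^\top x''|$ over $\theta$ is proportional to $\|x''\|$. Writing $\chi_k$ for the norm of a standard Gaussian vector in $\mathbb R^k$, we get
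$$\mathbb E_\theta\frac1{J(R)}=\frac{\pi-2}{2n}+\Big(1-\frac1n\Big)\frac1{J(\chi_k)}.$$
We use the classical bound $(\mathbb E\chi_k)^2\ge k-1/2$. To check it, set $q_k=(\mathbb E\chi_k)^2/(k-1/2)$. Then $q_k\to1$, and $\mathbb E\chi_{k+2}=\frac{k+1}k\,\mathbb E\chi_k$ gives
$$\frac{q_{k+2}}{q_k}=\frac{2k^3+3k^2-1}{2k^3+3k^2}<1.$$
So $q_k\ge1$, and therefore $J(\chi_k)\ge2k-1$. Some choice of directions thus has $2/J(R)\le(\pi-2)/n+1/(d-5/2)$. Apply Lemma 14. ■

The construction uses one feature. Adding its mirror image, with $|x_1-x_2|$ in place of $|x_1+x_2|$, costs three more first-layer neurons and leaves NC1 unchanged. The difference of the two features then has sign $y$ almost surely.

For the clean-label statement in Remark 6, we follow the transfer argument of [1, Appendix A]. Normalize so that $\mathbb ET=1$. Minkowski's inequality bounds $\mathbb ET^4$ by an absolute constant, and $\mathbb P(y\ne\tilde y)\le2e^{-1/(2\tau^2)}$. By Cauchy–Schwarz, changing the label moves the first two class moments of $T\mathbf 1_{\{y=1\}}$ by $O(e^{-1/(4\tau^2)})$. Its between-class variance under $y$ is $1/4$, so for small $\tau$ its NC1 moves by at most the same order.

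**Proof [Proof of Proposition 7]** Let $k=m-8$ and $g_j=x_{j+2}/\tau$ for $j\le k$. The first layer consists of the $m$ neurons
$$\varphi(g_j)\ \ (j\le k),\qquad\varphi\Big(\pm\sum_jg_j\Big),\qquad\varphi(\pm x_1),\qquad\varphi(\pm x_2),\qquad\varphi(\pm(x_1+x_2)).$$
Define
$$B=\frac{\sqrt{\pi/2}}k\sum_j|g_j|,\qquad G=\frac1k\sum_j\varphi(-g_j),\qquad P=\frac1k\sum_j\varphi(g_j)^2,\qquad N=\frac1k\sum_j\mathbf 1_{\{g_j\le0\}}.$$
With $p=1-2\alpha$ and $q=\alpha\sqrt{2\pi}$, set
$$R=\frac PB+(pN+\alpha)B+qG .$$
This is nonnegative, since $pN+\alpha\ge1-\alpha$.

We first check that $R$ can be realized. The quantities $A,D,B,G$ are nonnegative linear functions of the first-layer outputs, so the second layer can copy them. For $B>0$,
$$\frac{\varphi(g_j)^2}B=2\int_0^k\varphi\big(\varphi(g_j)-aB\big)\,da,\qquad B\,\mathbf 1_{\{g_j\le0\}}=\lim_{a\to\infty}\varphi\big(B-a\varphi(g_j)\big).$$
The first identity uses $\varphi(g_j)\le kB$. By Riemann sums and dominated convergence, $R$ is an $L^2$ limit of linear combinations of bias-free second-layer neurons. Each $u_t$ of Lemma 14 is therefore an $L^2$ limit of four-layer features. Since $\mathrm{Tr}(\Sigma_W)$ and $\mathrm{Tr}(\Sigma_B)$ are continuous in $L^2$,
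$$1/\mathrm{NC1}_4^*(m)\ge\tau^{-2}+J(R)/2 .$$

It remains to compute $J(R)$. The $L^2$ projection of $Z^2$ onto $\mathrm{span}\{1,|Z|\}$ is $p+q|Z|$, with squared error $2-2\alpha$. Let $\psi(t)=t^2$ for $t>0$ and $\psi(t)=p+q|t|$ for $t\le0$. Then $\psi(Z)$ is the projection of $Z^2$ onto the functions that are affine on the negative half-line, with squared error $1-\alpha$. Hence $\mathbb E\psi(Z)=1$ and $\mathrm{Var}\,\psi(Z)=1+\alpha$. Direct substitution gives
$$R=\alpha+\frac1k\sum_j\psi(g_j)+(B-1)\Big(pN+\alpha-\frac PB\Big).$$

As $k\to\infty$, we have $\|B-1\|_{L^4}=O(k^{-1/2})$, while $P$ and $N$ tend to $1/2$ in $L^8$. Also $\mathbb EB^{-16}$ is bounded for $k\ge17$, by Jensen's inequality over the $17$-term subaverages of $B$. So $1/B\to1$ in $L^8$, and the last bracket tends to $p/2+\alpha-1/2=0$ in $L^4$.

The last term is thus $o(k^{-1/2})$ in $L^2$. It follows that $\mathbb ER\to1+\alpha$ and $k\,\mathrm{Var}\,R\to1+\alpha$, so $J(R)=(1+\alpha+o(1))k$. The law of $R$ depends only on $k$, which gives the uniformity in $d$ and $\tau$. Since $(1+\alpha)/2>\alpha$, the strict comparison with three layers follows from Theorem 2. ■

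## References

[1] Anonymous. Early alignment without neural collapse in two-layer ReLU networks on Gaussian XOR. Under review, Workshop on High-dimensional Learning Dynamics, 2026.

[2] Antoine Ehrhard. Symétrisation dans l'espace de Gauss. Mathematica Scandinavica, 53:281–301, 1983.

[3] Ronald A. Fisher. A mathematical examination of the methods of determining the accuracy of an observation by the mean error, and by the mean square error. Monthly Notices of the Royal Astronomical Society, 80:758–770, 1920.

[4] Behrooz Ghorbani, Song Mei, Theodor Misiakiewicz, and Andrea Montanari. Limitations of lazy training of two-layers neural networks. In Advances in Neural Information Processing Systems (NeurIPS), 2019.

[5] Wanli Hong and Shuyang Ling. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. arXiv preprint arXiv:2409.01832, 2024.

[6] Like Hui, Mikhail Belkin, and Preetum Nakkiran. Limitations of neural collapse for understanding generalization in deep learning. arXiv preprint arXiv:2202.08384, 2022.

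[7] Arthur Jacot, Peter Súkeník, Zihan Wang, and Marco Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv preprint arXiv:2410.04887, 2024.

[8] Erich L. Lehmann and George Casella. Theory of Point Estimation. Springer, second edition, 1998.

[9] Hancheng Min, Zhihui Zhu, and René Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. In Advances in Neural Information Processing Systems (NeurIPS), 2025.

[10] Grigoris Paouris and Petros Valettas. A Gaussian small deviation inequality for convex functions. The Annals of Probability, 46(3):1441–1454, 2018.

[11] Vardan Papyan, X. Y. Han, and David L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. Proceedings of the National Academy of Sciences, 117(40):24652–24663, 2020.
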